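# SOC-Net Is a Metric Projection: A Short Proof of Its Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks used in control must often satisfy second-order cone (SOC) constraints that change with the input. SOC-Net (Oh et al., 2026) enforces them by lifting the output, projecting onto an affine slice of a cone, and pulling the correction back. Its main theorem says that the resulting networks are feasible and retain universal approximation, with the error amplified by at most a condition number $\kappa$. We give a simpler proof. One chain of two inequalities shows that the layer is the nearest-point map onto the feasible set in a weighted norm. Feasibility, differentiability, and universal approximation follow at full strength, and a short further step improves $\kappa$ to the optimal factor $(\kappa+\kappa^{-1})/2$. We also rederive the reduction to one scalar equation per cone. Writing the cone as a union of balls replaces eight geometric cases by the minimization of one convex function.

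**Keywords:** hard-constrained neural networks, second-order cone constraints, metric projection, universal approximation

## 1 Introduction

A network that commands a physical system has to return admissible outputs on inputs it never saw in training. Admissibility is often an SOC condition whose coefficients vary with the input, such as a friction cone or a robust safety inequality.

Hard-constrained networks meet this demand with a final correction layer, and one must then show that the layer costs no expressive power. Min and Azizan (2024) do so for the Euclidean projection in HardNet-Cvx, and Utkarsh et al. (2025) for projection in a weighted norm. Such results rest on the fact that projecting onto a convex set never increases the distance to a feasible target. Iterative corrections require other estimates (Goertzen et al., 2026).

SOC-Net (Oh et al., 2026) projects in a lifted space and returns through a pseudoinverse. Its universal approximation theorem builds on an exact feasibility theorem and a Lipschitz estimate. The only proof we know is the original one. It splits the difference of two outputs into kernel and row-space components, bounds them, and recombines them. Separate arguments show that feasible outputs are fixed and that the layer solves a bilevel problem. The explicit projection and its tolerance of an inexact root come from a longer analysis of eight cases: the full cone, three nondegenerate conic types, and four degenerate slices.

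We replace these arguments by two observations. First, the whole layer is a metric projection in a suitable norm, so the standard argument for projection layers applies to it directly. Second, a Lorentz cone is a union of balls, and an affine slice of a ball is a ball.

Both observations have antecedents. Up to the choice of weights, our norm is that of Hasannasab et al. (2020), who use it to show that $T^+\operatorname{Prox}(T\,\cdot+b)$ is a proximity operator. Their map discards the kernel component, which SOC-Net keeps, and we do not use their theorem. Studying conic sections through inscribed balls goes back to Dandelin; Miller and Goldman (1992) use tangent balls to compute sections of quadrics.

This paper makes three contributions.

- We derive all three theorems of Oh et al., and their bilevel characterization, from one short proposition. This proof consists of Section 3.3 and Appendices B–C.
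- We obtain the scalar reduction and feasibility under an inexact root without classifying slices. One formula gives the Jacobian for all nondegenerate slices.
- We determine the optimal constant in the Lipschitz and approximation bounds.

## 2 Problem Formulation

Let $f_\theta:\mathcal X\subseteq\mathbb R^{n_{\rm in}}\to\mathbb R^{n_{\rm out}}$ be a backbone network. We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for Euclidean projection, and $\|f\|_\infty=\sup_x\|f(x)\|$. The output $y$ must satisfy
$$
\|A_i(x)y+b_i(x)\|\le c_i(x)^\top y+d_i(x),\qquad i=1,\dots,p .
$$
Stack the blocks $M_i=[c_i^\top;A_i]$ and $h_i=[d_i;b_i]$ into $M$ and $h$. Let $\mathcal K$ be the product of the Lorentz cones $\mathcal K_i=\{(v_0,\bar v):\|\bar v\|\le v_0\}$. The feasible set, the reachable subspace, and the slice are
$$
\mathcal S(x)=\{y:M(x)y+h(x)\in\mathcal K\},\qquad
\mathcal A(x)=h(x)+\operatorname{range}M(x),\qquad
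\mathcal C(x)=\mathcal A(x)\cap\mathcal K .
$$
All three are closed and convex.

**Assumption 1 (Feasibility).** The set $\mathcal S(x)$, equivalently $\mathcal C(x)$, is nonempty for each $x\in\mathcal X$.

**Remark.** This assumption is in force throughout. Oh et al. require that each constraint be feasible and that $\operatorname{rank}M=\sum_i\operatorname{rank}M_i$. Their hypothesis implies ours (Section 3.2).

With $M^+$ the Moore–Penrose pseudoinverse, the SOC-Net layer is
$$
P_x(y)=y+M(x)^+\bigl(\Pi_{\mathcal C(x)}(w)-w\bigr),\qquad w=M(x)y+h(x). \tag{1}
$$
The constrained network is $\mathcal P_{\rm SOC}(f)(x)=P_x(f(x))$. We must show that it is (i) feasible at every input, (ii) differentiable almost everywhere in the backbone output, and (iii) able to approximate every continuous feasible target.

Beyond linear algebra and calculus, we use three textbook facts.

- **(F1)** In a finite-dimensional inner product space, each point $y$ has a unique nearest point $Py$ in a given nonempty closed convex set. Moreover, $\langle Py-Py',Py-Py'\rangle\le\langle Py-Py',y-y'\rangle$, so $P$ is nonexpansive (Bauschke and Combettes, 2017, Chapters 3–4).
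- **(F2)** A Lipschitz map between Euclidean spaces is differentiable almost everywhere (Rademacher's theorem).
- **(F3)** Singular values depend continuously on the matrix, and $M\mapsto M^+$ is continuous on matrices of a fixed rank (Stewart, 1969).

## 3 SOC-Net as a Metric Projection

We fix $x$ and omit it from the notation. Sections 3.1 and 3.2 explain how to evaluate the layer. Section 3.3 is independent of them and contains all that the theorems of Section 4 need.

### 3.1 Single SOC constraint

Let $p=1$ and $\bar e=(\sqrt2,0,\dots,0)^\top$, so that $\mathcal K=\{v:\|v\|\le\bar e^\top v\}$. This cone is the union of the balls with center $t\bar e$ and radius $t\ge0$. To intersect these balls with $\mathcal A$, put
$$
a=h-MM^+h,\qquad n=MM^+\bar e,\qquad \gamma=\bar e^\top a .
$$
The section of the ball with parameter $t$ has center and squared radius
$$
o(t)=\Pi_{\mathcal A}(t\bar e)=a+tn,\qquad
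q(t)=t^2-\|t\bar e-o(t)\|^2=(\|n\|^2-1)t^2+2\gamma t-\|a\|^2 .
$$
It is nonempty for $t$ in $\mathcal T=\{t\ge0:q(t)\ge0\}$.

A point $w\in\mathcal C$ needs no correction. For $w\in\mathcal A\setminus\mathcal K$ and $t\in\mathcal T$, let $\rho(t)=\sqrt{q(t)}$ and $\ell(t)=\|w-o(t)\|$, and define
$$
\phi(t)=\ell(t)-\rho(t),\qquad v(t)=o(t)+\frac{\rho(t)}{\ell(t)}\bigl(w-o(t)\bigr). \tag{2}
$$
These are the distance from $w$ to the section and the point attaining it. The next two propositions are proved in Appendix A.

**Proposition 1 (Scalar reduction).** *Let $w\in\mathcal A\setminus\mathcal K$, with $M$ of any rank.*

1. *The set $\mathcal T$ is a nonempty closed interval, $\phi$ is positive and convex on it, and $v(t)\in\mathcal C$ for every $t\in\mathcal T$.*
2. *The function $\phi$ has a unique minimizer $t^\star$, and $\Pi_{\mathcal C}(w)=v(t^\star)$.*
3. *On the interior of $\mathcal T$, the derivative $\phi'$ exists and is nondecreasing. Either $t^\star$ is its only zero, or it has no zero and $t^\star$ is an endpoint. A zero satisfies the polynomial equation of degree at most four*
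$$
4\bigl(n^\top(w-o(t))\bigr)^2q(t)=q'(t)^2\,\|w-o(t)\|^2 .
$$

By part 1, any approximate root, once clipped to $\mathcal T$, gives a point of the slice. Clipping is explicit because $q$ has degree at most two. Thus (2) replaces the three multiplier equations, three reconstruction rules, and four degenerate formulas of Oh et al. Their reconstruction always lands on the boundary of the slice, whereas an inexact $v(t)$ may lie inside it.

The surjective case is included. There $a=0$, $n=\bar e$, and $\rho(t)=t$. For $w=(w_0,\bar w)$ one finds $t^\star=\max\{0,w_0+\|\bar w\|\}/\sqrt2$, which yields the classical cone projection.

**Proposition 2 (Explicit Jacobian).** *In the setting of Proposition 1, suppose that $\rho(t^\star)>0$. This is automatic if $\Delta=\gamma^2+(\|n\|^2-1)\|a\|^2$ is nonzero. At $t^\star$, set*
$$
u=(w-o)/\ell,\qquad W=MM^+-uu^\top,\qquad \nu=Wn,\qquad \eta=\rho/\ell .
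$$
*Then $\phi'(t^\star)=0<\phi''(t^\star)$, and $\Pi_{\mathcal C}$ is differentiable at $w$ with*
$$
D\Pi_{\mathcal C}(w)=\eta W+\frac{\eta(1-\eta)}{1-(1-\eta)\|\nu\|^2}\,\nu\nu^\top . \tag{3}
$$

In the notation of Oh et al., $\|n\|^2=1-\mu$ and $\gamma=\sqrt2\,\tau$. Hence $\Delta=-\mu q_c$ for $\mu\ne0$, and $\Delta=2\tau^2$ for $\mu=0$. Formula (3) therefore covers every slice that they call nondegenerate.

### 3.2 Multiple SOC constraints

We keep the dimension count of Oh et al. The range of $M$ is a subspace of $\prod_i\operatorname{range}M_i$, so the two coincide when the ranks add up. In that case $\mathcal C$ is the product of the individual slices. It is nonempty when each constraint is feasible, and $\Pi_{\mathcal C}$ is computed by applying Section 3.1 to each block.

### 3.3 Optimization view

Now let $p$ be arbitrary, with no condition on the ranks. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme nonzero singular values of $M$, both taken to be $1$ if $M=0$. Put $\kappa_+(M)=\sigma_{\max}/\sigma_{\min}$. With $N$ the orthogonal projector onto $\ker M$, define
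$$
\|z\|_H^2=z^\top Hz=\|Mz\|^2+\sigma_{\min}^2\|Nz\|^2,\qquad H=M^\top M+\sigma_{\min}^2N .
$$
The matrix $H$ is $M^\top M$ with its zero eigenvalues raised to $\sigma_{\min}^2$. Therefore
$$
\sigma_{\min}\|z\|\le\|z\|_H\le\sigma_{\max}\|z\| . \tag{4}
$$

**Proposition 3 (Nearest-point characterization).** *For every $y$, we have $MP_x(y)+h=\Pi_{\mathcal C}(My+h)$, and $P_x(y)$ is the point of $\mathcal S$ nearest to $y$ in the norm $\|\cdot\|_H$.*

The proof is in Appendix B. It also recovers the bilevel characterization of Oh et al.: among the minimizers of $\|M(z-y)\|$ over $z\in\mathcal S$, the point $P_x(y)$ is the unique one closest to $y$ in the Euclidean norm.

## 4 Feasibility, differentiability, and universal approximation

The following are the three theorems of Oh et al., under the weaker Assumption 1. Appendix C reads each of them off Proposition 3.

**Theorem 1 (Exact feasibility).** *For all $x\in\mathcal X$ and all $y$, the point $P_x(y)$ is well defined and*
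$$
M(x)P_x(y)+h(x)=\Pi_{\mathcal C(x)}(w)\in\mathcal K,
$$
*so $P_x(y)\in\mathcal S(x)$. If $y\in\mathcal S(x)$, then $P_x(y)=y$.*

The output stays feasible when $\Pi_{\mathcal C(x)}(w)$ in (1) is replaced by any point of $\mathcal C(x)$; see (8). With Proposition 1, this gives feasibility for inexact roots.

**Theorem 2 (Differentiability).** *For each $x$, the map $P_x$ is $\kappa_+(M(x))$-Lipschitz and differentiable almost everywhere. If $\Pi_{\mathcal C(x)}$ is differentiable at $w=M(x)y+h(x)$, then*
$$
DP_x(y)=I+M(x)^+\bigl(D\Pi_{\mathcal C(x)}(w)-I\bigr)M(x). \tag{5}
$$

This gives (ii). For the slices covered by Proposition 2, formulas (3) and (5) provide the backward pass without differentiating a root solver.

**Theorem 3 (Universal approximation).** *Suppose that $\mathcal X$ is compact, $M$ and $h$ are continuous, and $M$ has constant rank $r\ge1$. Suppose also that $(x,w)\mapsto\Pi_{\mathcal C(x)}(w)$ is continuous on $\{(x,w):w\in\mathcal A(x)\}$. Then $\bar\kappa=\max_x\kappa_+(M(x))$ is finite, and $\mathcal P_{\rm SOC}(f)$ is continuous and feasible for each continuous $f$. If $g$ is continuous and $g(x)\in\mathcal S(x)$ on $\mathcal X$, then*
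$$
\|\mathcal P_{\rm SOC}(f)-g\|_\infty\le\bar\kappa\,\|f-g\|_\infty . \tag{6}
$$
*In particular, if $\mathcal F$ is uniformly dense in $C(\mathcal X;\mathbb R^{n_{\rm out}})$, each such $g$ is a uniform limit of members of $\mathcal P_{\rm SOC}(\mathcal F)$.*

This gives (iii). Continuity of the projector serves only to make $\mathcal P_{\rm SOC}(f)$ continuous and plays no part in (6).

These theorems use only nonexpansiveness. The full inequality in (F1) gives a better constant (Appendix D).

**Proposition 4 (Optimal factor).** *Let $L(\kappa)=\frac12(\kappa+\kappa^{-1})$. Theorem 2 holds with Lipschitz constant $L(\kappa_+(M(x)))$, and (6) holds with factor $L(\bar\kappa)$. For every value of the condition number, some constraint attains both bounds.*

For example, the factor drops from $5/3$ to $17/15$ in the contact force task of Oh et al., and from $\sqrt{26}\approx5.10$ to about $2.65$ in their obstacle avoidance task.

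## 5 Conclusion

The SOC-Net layer is a nearest-point map in a norm whose distortion is the condition number of the lifting. Its three guarantees are therefore standard properties of projections onto convex sets. The Lorentz geometry matters only for computation, where it reduces each cone to a search for the nearest member of a one-parameter family of balls. The guarantees also hold for nonseparable constraints, although we give no efficient way to evaluate the layer in that setting.

### Generative AI Use

An AI model wrote this paper, including its proofs. The proofs have not been machine-checked, and no experiments were run.

## Appendix A. Derivation of the slice projection

### A.1 Proof of Proposition 1

For $v\in\mathcal A$, the Pythagorean theorem and $\|\bar e\|^2=2$ give
$$
\|v-o(t)\|^2-q(t)=\|v-t\bar e\|^2-t^2=(t-\|v\|)^2+2t\bigl(\|v\|-\bar e^\top v\bigr). \tag{7}
$$
If $v\in\mathcal K$, the right side is nonpositive at $t=\|v\|$. If $v\notin\mathcal K$, it is positive for all $t\ge0$. Hence
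$$
\mathcal C=\bigcup_{t\in\mathcal T}\mathcal B_t,\qquad
\mathcal B_t=\{v\in\mathcal A:\|v-o(t)\|\le\rho(t)\}.
$$

*Part 1.* The set $\mathcal T$ is nonempty because $\mathcal C$ is. Since $w$ lies in no $\mathcal B_t$, we have $\phi>0$. The point of $\mathcal B_t$ nearest to $w$ is $v(t)$, at distance $\phi(t)$. The set
$$
\{(t,s):t\in\mathcal T,\ |s|\le\rho(t)\}=\{(t,s):\|(t\bar e-o(t),\,s)\|\le t\}
$$
is closed and convex, because $o$ is affine. So $\mathcal T$ is a closed interval and $\rho$ is concave. As $\ell$ is convex, so is $\phi$.

*Part 2.* Let $v^\star=\Pi_{\mathcal C}(w)$, the unique nearest point of the union. Then $t$ minimizes $\phi$ exactly when $v^\star\in\mathcal B_t$, and in that case $v(t)=v^\star$. We have $\|v^\star\|=\bar e^\top v^\star$, since otherwise a small step from $v^\star$ toward $w$ would stay in $\mathcal C$. By (7), $v^\star\in\mathcal B_t$ holds exactly for $t=\|v^\star\|$.

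*Part 3.* The nonnegative concave function $\rho$ is either identically zero or positive throughout the interior of $\mathcal T$. Since $\ell>0$, the function $\phi$ is differentiable there. Convexity and part 2 give the statements about $\phi'$. Finally, square $\ell'=\rho'$, multiply by $4\ell^2\rho^2$, and use $\ell\ell'=-n^\top(w-o)$ and $2\rho\rho'=q'$ to obtain the polynomial equation. $\square$

### A.2 Proof of Proposition 2

Suppose $\Delta\ne0$. Then $a\ne0$, so $q(0)<0$ and $t^\star>0$. If $q(t^\star)=0$, then $q'(t^\star)^2=4\Delta\ne0$. On one side of $t^\star$, the radius $\rho$ would grow like $|t-t^\star|^{1/2}$, while $\ell$ is Lipschitz. This contradicts minimality, so $\rho(t^\star)>0$.

Now assume only $\rho(t^\star)>0$. Since $q(0)\le0$, the point $t^\star$ is interior to $\mathcal T$, and there $\rho'=\ell'=-n^\top u$. Note that $\nu=n-(n^\top u)u$. Differentiating $\ell^2$ and $\rho^2$ twice gives, at $t^\star$,
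$$
\ell\ell''=\|\nu\|^2,\qquad \rho\rho''=\|\nu\|^2-1 .
$$
Concavity of $\rho$ yields $\|\nu\|\le1$. Hence $\rho\phi''=1-(1-\eta)\|\nu\|^2\ge\eta>0$.

By the implicit function theorem, the zero of $\phi'=-n^\top u-\rho'$ varies smoothly with $w\in\mathcal A$. By convexity it remains the minimizer. For $dw\in\operatorname{range}M$,
$$
du=\frac{W\,dw-\nu\,dt}{\ell},\qquad
dt=\frac{\nu^\top dw}{\ell\phi''}=\frac{\eta\,\nu^\top dw}{1-(1-\eta)\|\nu\|^2}.
$$
Differentiating $v^\star=o+\rho u$ gives
$$
dv^\star=(n+\rho'u)\,dt+\rho\,du=\eta W\,dw+(1-\eta)\nu\,dt,
$$
which is (3) along $\mathcal A$. The identity $\Pi_{\mathcal C}=\Pi_{\mathcal C}\circ\Pi_{\mathcal A}$ extends it to all directions, since the right side of (3) vanishes on $(\operatorname{range}M)^\perp$. $\square$

## Appendix B. Proof of Proposition 3

Let $w=My+h$, take $v\in\mathcal C$, and put $\xi=M^+(v-w)$. Then $N\xi=0$, and $M\xi=v-w$ because $v-w\in\operatorname{range}M$. Thus
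$$
M(y+\xi)+h=v\in\mathcal K. \tag{8}
$$
Choose $v=\Pi_{\mathcal C}(w)$, which exists by (F1). Then $P_x(y)=y+\xi\in\mathcal S$. Every $z\in\mathcal S$ has $Mz+h\in\mathcal C$, so
$$
\|z-y\|_H\ \ge\ \|(Mz+h)-w\|\ \ge\ \|v-w\|\ =\ \|\xi\|_H. \tag{9}
$$
Hence $P_x(y)$ is the nearest point. $\square$

For the bilevel characterization, note that the second inequality in (9) is tight exactly when $M(z-y)=v-w$. The unique least-norm solution of this equation is $z-y=\xi$.

## Appendix C. Proofs of Theorems 1–3

*Theorem 1.* Feasibility is (8). A point of $\mathcal S$ is its own nearest point, so it is fixed. $\square$

*Theorem 2.* By Proposition 3 and (F1), $P_x$ is nonexpansive in $\|\cdot\|_H$. With (4),
$$
\sigma_{\min}\|P_x(y)-P_x(y')\|\le\|P_x(y)-P_x(y')\|_H\le\|y-y'\|_H\le\sigma_{\max}\|y-y'\|. \tag{10}
$$
Fact (F2) gives differentiability almost everywhere, and (5) is the chain rule applied to (1). $\square$

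*Theorem 3.* By (F3), $\kappa_+(M(x))$ and $M(x)^+$ are continuous in $x$. So $\bar\kappa$ is finite, and $\mathcal P_{\rm SOC}(f)$ is continuous by (1). It is feasible by (8). Taking $y=f(x)$ and $y'=g(x)=P_x(g(x))$ in (10) gives (6). For the last claim, let $f\to g$ uniformly with $f\in\mathcal F$. $\square$

## Appendix D. Proof of Proposition 4

Let $z=P_x(y)-P_x(y')$, which we may assume nonzero. Proposition 3 and (F1) give
$$
z^\top Hz\le z^\top H(y-y')\le\|Hz\|\,\|y-y'\|.
$$
We bound $z^\top Hz$ from below by the classical argument for the Kantorovich inequality (Diaz and Metcalf, 1963). The matrix $(\sigma_{\max}^2I-H)(H-\sigma_{\min}^2I)$ is positive semidefinite, so
$$
2\sigma_{\max}\sigma_{\min}\|Hz\|\,\|z\|\le\|Hz\|^2+\sigma_{\max}^2\sigma_{\min}^2\|z\|^2\le(\sigma_{\max}^2+\sigma_{\min}^2)\,z^\top Hz .
$$
Combining the two displays and dividing by $\|Hz\|$ gives $\|z\|\le L(\kappa_+(M))\|y-y'\|$. Since $L$ increases on $[1,\infty)$, the improved form of (6) follows as before.

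For optimality, fix $\kappa\ge1$ and consider the planar constraint $\kappa|y_2|\le y_1$, with $M=\operatorname{diag}(1,\kappa)$ and $h=0$. The point $y=(1,\kappa)$ lifts to $(1,\kappa^2)$, whose cone projection is $\frac12(1+\kappa^2)(1,1)$. Hence $P_x(y)=L(\kappa)(\kappa,1)$ has norm $L(\kappa)\|y\|$, while $P_x(0)=0$. The constant maps $f\equiv y$ and $g\equiv0$ attain both bounds. $\square$
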